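\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\bar t}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On Learning Two-Layer ReLU Networks of Sublinear Width:\\
Gradient Descent Beyond the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
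\maketitle

\begin{abstract}
We study gradient descent (GD) with the square loss on a two-layer ReLU network of width $m$, given $n$ samples on the sphere in a fixed dimension $d\ge3$. When the target function lies in finitely many eigenspaces of the neural tangent integral operator, Su and Yang proved that width of order $n\log n$ brings the root mean square training error to order $1/\sqrt n$. Their width, like those in later analyses of this regime, is at least the inverse square of the error.

We show that the same algorithm, run for longer, does polynomially better. For every feature distribution with a bounded density, the error after $t$ steps is at most a geometrically decaying term plus $\widetilde O\big(t^{-1/(2d)}(m^{-1/2}+n^{-1/2})\big)$, for $t$ up to $\min\{m,n\}$ divided by logarithmic factors. Hence width $\widetilde O(n^{d/(d+1)})$ suffices for error $1/\sqrt n$, and width $n$ gives error $\widetilde O(n^{-1/2-1/(2d)})$. A polynomial saving persists whenever thin slabs have polynomially small mass. The bounds allow a low-rank approximation error and involve no eigengap. For the uniform distribution we prove a lower bound showing that the term $t^{-1/(2d)}m^{-1/2}$ is sharp up to logarithmic factors.
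\end{abstract}

\section{Introduction}

A randomly initialized wide network trained by gradient descent (GD) behaves like a kernel method \cite{JGH18,DZPS19,ADHLW19}. How wide the network must be depends on the function that generates the labels. Su and Yang \cite{SY19} made this dependence explicit for two-layer ReLU networks in fixed dimension. Suppose the target function lies in the top $\ell$ eigenspaces of the integral operator of the neural tangent kernel (NTK). They showed that the root mean square training error then decays geometrically, at a rate independent of the sample size $n$, until it reaches order $1/\sqrt n$. Their condition on the width is $m\gtrsim n\log n$.

This width corresponds to the Monte Carlo rate $m^{-1/2}$, which enters the analysis twice. First, the kernel of a network with $m$ random neurons differs from its limit by about $m^{-1/2}$. Second, at each input, a fraction of about $m^{-1/2}$ of the neurons change their activation during training. Any argument that adds these two perturbations to the error needs width $\epsilon^{-2}$ to certify error $\epsilon$.

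In this paper we show that GD goes on to remove most of both perturbations. The network, its scaling, the initialization and the update rule are those of \cite{SY19}. Only the stopping time changes.

\paragraph{Contributions}
Our analysis measures the change of the Jacobian relative to the regularized kernel matrix. This keeps the dynamics under control for nearly $\min\{m,n\}$ iterations.
\begin{itemize}
\item Theorem \ref{thm:main} replaces the error floor in the main theorem of \cite{SY19} by a term that decreases polynomially with the number of iterations. The bound does not involve the eigengap. It measures the low-rank approximation error on the sample instead of in the supremum norm.
\item Corollary \ref{cor:width} shows that, for bounded densities, width $\widetilde O(n^{d/(d+1)})$ gives training error $n^{-1/2}$ and test error $\widetilde O(n^{-1/2})$. For $d=3$ this width is $\widetilde O(n^{3/4})$. Width $n^{1-c}$, for some $c>0$, also suffices for every density in $L^p$ with $p>1$ and for many singular distributions. We know of no earlier guarantee for GD on a nonlinear network in the NTK regime that is polynomially better than $m^{-1/2}$.
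\item Theorem \ref{thm:lower} gives a matching lower bound for the uniform distribution. In the range that we cover, the width needed to reach error $\widetilde O(n^{-1/2})$ in $T$ steps is $nT^{-1/d}$, up to logarithmic factors. So nearly linear width is necessary for the logarithmic running time of \cite{SY19}, and longer training lowers it at a rate that we determine.
\end{itemize}

\paragraph{Notations}
We write $\Sph$ for the unit sphere of $\R^d$ and $\tau$ for the uniform probability measure on it. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the norm of an operator. For $W=(w_1,\dots,w_m)\in\R^{d\times m}$, $\|W\|_F$ is the Frobenius norm and $\|W\|_{\max}=\max_j\|w_j\|$. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$, for scalar or vector-valued functions. For the empirical measure $\rho_n$ of the inputs we shorten this to $\|\cdot\|_n$. The notation $\widetilde O$ hides constants and powers of logarithms.

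\section{Related Work}

The closest work is \cite[Theorem 4 and Corollary 2]{SY19}, which builds on \cite{DZPS19,ADHLW19}. We take from it the setting and the comparison of the early iterations with powers of the integral operator. Related results on spectral bias were proved for deep networks in \cite{CFWZG19} and for smooth activations in \cite{BM22}. The requirements in \cite{BM22} are comparable to those of \cite{SY19}.

For regression with noisy labels and smooth activations, Nguyen and M\"ucke \cite{NM23,NM26} obtain minimax rates and keep careful track of the width. Under a source condition of order $r\ge1/2$, they reach error $T^{-r}$ with width $\widetilde O(T^{2r})$, which is again the inverse square of the error. Minimax rates for deep ReLU networks of polynomial width are proved in \cite{ZWLYZ26}. Gentile and Welper \cite{GW22} and Welper \cite{Wel23} analyze gradient flow in a scale of Sobolev norms and obtain slower rates for rougher targets. Much narrower networks suffice in other problems, such as classification with a margin \cite{JT20} or learning a linear target with both layers trained \cite{TXS26}.

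Rates faster than $m^{-1/2}$ are well known in approximation theory \cite{Mak96,Bac17a} and for models that are linear in their trained parameters \cite{Bac17b,LMX25}. Our use of leverage scores comes from the theory of random features \cite{Bac17b,RR17}. Paquette et al.\ \cite{PPXP24} study a linear model with Gaussian random projections and spectrum $j^{-2\alpha}$, and find a term $m^{-1}t^{-1+1/(2\alpha)}$ in the loss. The NTK spectrum has $2\alpha=d/(d-1)$, so this is the square of the term that we obtain. These results do not cover GD on the network itself, whose features move. The usual bound on the effect of that movement is already of order $m^{-1/2}$.

Two further tools are adapted from elsewhere. Theorem \ref{thm:suff} is in the spirit of the analysis of nonlinear Landweber iteration by Hanke, Neubauer and Scherzer \cite{HNS95}. Lemma \ref{lem:transfer} is a bound of the type in \cite{SST10}, and we prove it by the sampling argument of \cite{SFBL98}. The main new steps are Lemma \ref{lem:weak}, on the residual left by the early iterations, and Lemma \ref{lem:stable}, on the relative stability of the ReLU Jacobian.

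\section{Problem Setup and Preliminaries}

\paragraph{Statistical learning}
Fix $d\ge3$. The inputs $x_1,\dots,x_n$ are drawn independently from a probability measure $\rho$ on $\Sph$. The labels are $y_i=f^*(x_i)$, where $|f^*|\le1$. Let $A\ge1$ and $b\in[0,1]$ be such that
\begin{equation}\label{eq:slab}
\rho\{x:|\ip{\theta}{x}|\le s\}\le As^b\qquad\text{for all }\theta\in\Sph,\ s>0.
\end{equation}
Every $\rho$ satisfies \eqref{eq:slab} with $b=0$. By H\"older's inequality, a density in $L^p(\tau)$ gives $b=1-1/p$. When we say that $\rho$ has a \emph{bounded density}, we take $b=1$ and choose $A$ so that also $d\rho/d\tau\le A$.

\paragraph{Empirical risk minimization via gradient descent}
The network has even width $m=2M$ and computes
\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j[\ip{w_j}{x}]_+ .
\]
Draw $g_1,\dots,g_M$ from $\mathcal N(0,I)$, independently of each other and of the data. Set $w^0_{2j-1}=w^0_{2j}=g_j$ and $a_{2j}=-a_{2j-1}\in\{\pm1\}$, so that $f_{W^0}=0$. The signs $a_j$ are not trained. Write $r_t=f^*-f_{W^t}$ for the residual. GD on $\frac12\|f^*-f_W\|_n^2$ with stepsize $\eta\in(0,1]$ is
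\begin{equation}\label{eq:gd}
w_j^{t+1}=w_j^t+\frac{\eta a_j}{n\sqrt m}\sum_{i=1}^n r_t(x_i)\,x_i\,\ind{\ip{w_j^t}{x_i}>0}.
\end{equation}
The training error $\|r_t\|_n$ is the quantity $\|\mathbf y-\widehat{\mathbf y}(t)\|/\sqrt n$ of \cite{SY19}. The test error is $\|r_t\|_\rho$.

\paragraph{Operator representation}
For $w,v\in\R^d$ and $Z=(z_1,\dots,z_m)$, define the functions
\[
(\Phi_wv)(x)=\ip vx\,\ind{\ip wx>0},\qquad
J_WZ=\frac1{\sqrt m}\sum_{j=1}^m a_j\Phi_{w_j}z_j .
\]
Adjoints and operator norms refer to $L^2(\rho_n)$, with the Frobenius norm on $Z$. Both $\Phi_w$ and $J_W$ have norm at most $1$, and \eqref{eq:gd} reads $W^{t+1}=W^t+\eta J_{W^t}^*r_t$. Put
\[
H=J_{W^0}J_{W^0}^*=\frac1M\sum_{j=1}^M\Phi_{g_j}\Phi_{g_j}^*,\qquad
K=\int\Phi_\theta\Phi_\theta^*\,d\tau(\theta).
\]
Integrating the derivative of the ReLU along a segment gives, at every $x$,
\begin{equation}\label{eq:ftc}
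f_{W'}-f_W=\int_0^1J_{W+s(W'-W)}(W'-W)\,ds .
\end{equation}
The residual on the sample therefore obeys the exact recursion
\begin{equation}\label{eq:rec}
r_{t+1}=(I-\eta H-\eta\Delta_t)r_t,\qquad
\Delta_t=\int_0^1J_{W^t+s(W^{t+1}-W^t)}J_{W^t}^*\,ds-H .
\end{equation}

For $h\in L^2(\rho)$, let
\[
V_h(w)=\int h(x)\,x\,\ind{\ip wx>0}\,d\rho(x),\qquad
Lh=\int\Phi_\theta V_h(\theta)\,d\tau(\theta).
\]
Then $L$ is the integral operator on $L^2(\rho)$ with kernel $\frac{\ip x{x'}}{2\pi}(\pi-\arccos\ip x{x'})$. It is positive semidefinite and has trace $1/2$. Let $\mu_1>\mu_2>\cdots$ be its distinct positive eigenvalues. Fix $\ell$, write $\mu=\mu_\ell$, and let $\calU$ be the sum of the first $\ell$ eigenspaces. We have $\dim\calU\le1/(2\mu)$. We identify $h\in\calU$ with the continuous function $L(L^{-1}h)$, so that $\|h\|_\infty\le\|h\|_\rho/\mu$. Finally, $f_\ell$ denotes the orthogonal projection of $f^*$ onto $\calU$.

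\section{Main Results}

Section \ref{sec:suff} gives a deterministic condition under which the perturbations $\Delta_t$ in \eqref{eq:rec} are harmless. Section \ref{sec:rates} states what follows for GD.

\subsection{Convergence under relative perturbations}\label{sec:suff}

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $0\preceq H\preceq I$, $\eta\in(0,1]$, $S\in\mathbb N$ and $0<\lambda\le\frac1{\eta(S+1)}$. Put $B=H+\lambda I$ and let $\Lambda\ge\sum_{i=1}^S1/i$. Suppose that the operators $\Delta_0,\dots,\Delta_{S-1}$ satisfy
\begin{equation}\label{eq:suff}
\|B^{-1/2}\Delta_sB^{-1/2}\|\le\frac1{20\Lambda}.
\end{equation}
Let $\Pi_0=I$ and $\Pi_{s+1}=(I-\eta H-\eta\Delta_s)\Pi_s$. Then for $0\le t\le S$,
\[
\|B^{1/2}\Pi_tB^{1/2}\|\le\frac4{\eta(t+1)},\qquad
\|\Pi_tB^{1/2}\|\le\frac2{\sqrt{\eta(t+1)}},\qquad
\|\Pi_t\|\le\frac54 .
\]
\end{theorem}

The proof is in Appendix \ref{app:suff}. Condition \eqref{eq:suff} allows large perturbations in directions where $H$ is large. The first conclusion will control the movement of the neurons, and the other two will control the error.

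\subsection{Error decay and sublinear width}\label{sec:rates}

Given $\delta\in(0,\frac14)$, we use the abbreviations
\[
\Lambda=\log\frac{mn}{\eta\delta},\quad
\zeta=\frac1{\sqrt m}+\frac1{\sqrt n},\quad
\eps=\|f^*-f_\ell\|_n,\quad
\gamma=\frac{b}{2(d-1+b)},\quad
\tb=1+\eta t .
\]
For a bounded density, $\gamma=\frac1{2d}$.

\begin{theorem}\label{thm:main}
There are constants $C_0$ and $C$, depending only on $d,A,b,\mu$, such that the following holds with probability at least $1-\delta$. Let $t$ be any iteration with $C_0\Lambda^8\,\tb\le\min\{m,n\}$ for which at least one of the following conditions holds:
\begin{enumerate}
\item[(i)] $C_0\Lambda^6\,\tb^{\,2}(\eps+\zeta)\le\sqrt m$;
\item[(ii)] $\rho$ has a bounded density and $C_0\Lambda^5\,\tb^{\,1+\frac1{2d}}\eps\le\sqrt m$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\|r_t\|_n\le(1-\eta\mu)^t+\frac{C\Lambda^3}{(1+\eta t)^{\gamma}}\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big)+2\eps .
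\end{equation}
If in addition $f^*=f_\ell$ holds $\rho$-almost everywhere, then
\begin{equation}\label{eq:test}
\|r_t\|_\rho\le C\big(\|r_t\|_n+\Lambda^{5/2}n^{-1/2}\big),\qquad
\|r_t\|_n\le C\big(\|r_t\|_\rho+\Lambda^{5/2}n^{-1/2}\big).
\end{equation}
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}. For comparison, the bound of \cite[Theorem 4]{SY19} is
\[
\Big(1-\frac34\eta\mu\Big)^t+2c_1,\qquad
2c_1=\frac{16\sqrt{2\log(2/\delta)}}{(\mu_\ell-\mu_{\ell+1})\sqrt n}+2\sqrt2\,\|f^*-f_\ell\|_\infty .
\]
Its width condition implies both $m\gtrsim c_1^{-2}$ and $(\eta t)^2c_1\lesssim\sqrt m$. Condition (i) has the same form as the second requirement, and condition (ii) permits much longer training. The main gain in \eqref{eq:main} is the factor $(1+\eta t)^{-\gamma}$. Our logarithmic factors are larger than those of \cite{SY19}, and for $b=0$ there is no polynomial gain.

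The proof has two phases. After $O(\Lambda/\eta)$ steps the residual has size about $\zeta$. More importantly, it has size about $\lambda^{\gamma-1/2}\zeta$ in the norm $\|(H+\lambda I)^{-1/2}\cdot\|_n$, which improves on the trivial estimate by the factor $\lambda^\gamma$. We then apply Theorem \ref{thm:suff} with $\lambda=1/\tb$. For a bounded density, \eqref{eq:suff} holds as long as each neuron moves by less than about $\lambda^{1/d}$. Counting activation changes would permit a movement of only about $\lambda$.

\begin{remark}[Stopping time]
The guarantee ends at $\tb\approx\min\{m,n\}$. For $\eps=0$ and $m\le n$, our bound on the movement of a neuron is about $m^{-1/2}+\tb^{\,1-1/d}/m$, and it meets the permitted radius $\tb^{\,-1/d}$ at $\tb\approx m$. We do not know whether still longer training allows a smaller width.
\end{remark}

\begin{corollary}[Zero approximation error]\label{cor:width}
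Suppose $f^*=f_\ell$ holds $\rho$-almost everywhere. Let $\eta=1$, let $m\le n$, and let $n$ be large in terms of $d,A,b,\mu$. In each of the following cases, with probability at least $1-1/n$,
\[
\|r_T\|_n\le n^{-1/2}\qquad\text{and}\qquad\|r_T\|_\rho\le Cn^{-1/2}\log^{5/2}n .
\]
\begin{enumerate}
\item[(a)] $\rho$ has a bounded density, $T=\lceil n^{d/(d+1)}\rceil$ and $m\ge T\log^9n$.
\item[(b)] $\rho$ satisfies \eqref{eq:slab} with $b>0$, $T=\lceil n^{1/(2+2\gamma)}\rceil$ and $m\ge T^2\log^9n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=1/n$, so that $\Lambda\le3\log n$. Almost surely $\eps=0$. Condition (ii) holds in case (a), and condition (i) holds in case (b). In both cases $T^{-\gamma}m^{-1/2}\le n^{-1/2}\log^{-9/2}n$. Now apply \eqref{eq:main} and \eqref{eq:test}.
\end{proof}

One can also keep the width and reduce the error. With a bounded density, $\eps=0$, $m\asymp n$ and $T=\lfloor n/\log^9n\rfloor$, the bound \eqref{eq:main} is $\widetilde O(n^{-1/2-1/(2d)})$.

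\section{Application to Uniform Distribution and Polynomials}

Let $\rho=\tau$. Then $L$ acts as a scalar on the spherical harmonics of each degree $i$, and the scalar is positive exactly when $i=1$ or $i$ is even (Appendix \ref{app:harm}). So $f^*=f_\ell$ for some $\ell$ exactly when $f^*$ is an even polynomial plus a linear function. For every nonconstant target of this form, the dependence of \eqref{eq:main} on $t$ and $m$ is sharp.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\rho=\tau$, let $f^*=f_\ell$ be nonconstant, and let $m\le n$. There are $c,C>0$, depending only on $d$ and $f^*$, such that with probability at least $1-\delta-C/\Lambda$, every $t$ with $C\Lambda^{11}\,\tb\le m$ satisfies
\[
\|r_t\|_n\ge\frac{c\,\Lambda^{-3}}{(1+\eta t)^{1/(2d)}\sqrt m}-\frac{C\Lambda^{5/2}}{\sqrt n}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Taking $\delta=1/n$ in Theorems \ref{thm:main} and \ref{thm:lower} gives the trade-off between width and time.

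\begin{corollary}\label{cor:tradeoff}
In the setting of Theorem \ref{thm:lower}, let $\eta=1$, $T\ge\mu^{-1}\log n$ and $T\log^{12}n\le m\le n$. The following hold with probability tending to one as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $m\ge nT^{-1/d}$, then $\|r_T\|_n\le Cn^{-1/2}\log^3n$.
\item[(b)] If $m\le nT^{-1/d}\log^{-13}n$, then $\|r_t\|_n\ge cn^{-1/2}\log^{7/2}n$ for all $t\le T$.
\end{enumerate}
\end{corollary}

Arbitrary polynomials are covered once the neurons have trained biases with standard Gaussian initialization, as in \cite[Section 5]{SY19}. That model, with stepsize $1/2$, is our model in dimension $d+1$ with inputs $(x,1)/\sqrt2$, target $f^*/\sqrt2$ and stepsize $1$. Every polynomial has zero approximation error in it \cite[Section 5]{SY19}.

The law of $(x,1)/\sqrt2$ is singular, but it satisfies \eqref{eq:slab} with $b=1$. To see this, take a unit vector $(\theta',\theta'')\in\R^d\times\R$. If $\|\theta'\|\le1/2$, then $|\ip{\theta'}x+\theta''|\ge1/3$ for all $x$. Otherwise $\ip{\theta'}x$ has a density bounded in terms of $d$, because $d\ge3$. Corollary \ref{cor:width}(b) therefore applies with $\gamma=\frac1{2d+2}$. It lowers the nearly linear width of \cite[Corollary 3]{SY19} to $\widetilde O(n^{(2d+2)/(2d+3)})$.

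\newpage
\begin{center}\bf\Large Appendices\end{center}
\appendix

\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}

Let $U=I-\eta H$ and $\omega=1/(20\Lambda)$. Since $u(1-u)^t\le1/(t+1)$ on $[0,1]$, for $t\le S$ we have
\[
\|B^{1/2}U^t\|^2\le\|BU^t\|\le\frac1{\eta(t+1)}+\lambda\le\frac2{\eta(t+1)} .
\]
We will use
\[
\Pi_t=U^t-\eta\sum_{s<t}U^{t-1-s}\Delta_s\Pi_s,\qquad
\sum_{s<t}\frac1{(t-s)(s+1)}=\frac2{t+1}\sum_{i=1}^t\frac1i\le\frac{2\Lambda}{t+1}.
\]
Write $\Delta_s=B^{1/2}(B^{-1/2}\Delta_sB^{-1/2})B^{1/2}$. If the first claim holds for all $s<t$, then
\[
\|B^{1/2}\Pi_tB^{1/2}\|\le\frac2{\eta(t+1)}+\sum_{s<t}\frac{2\omega}{t-s}\cdot\frac4{\eta(s+1)}
\le\frac{2+16\omega\Lambda}{\eta(t+1)} .
\]
This proves the first claim by induction. Next, using $(t-s)^{-1/2}\le\sqrt{t+1}/(t-s)$,
\[
\|\Pi_tB^{1/2}\|\le\sqrt{\frac2{\eta(t+1)}}+\sum_{s<t}\sqrt{\frac2{\eta(t-s)}}\,\frac{4\omega}{s+1}
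\le\frac{\sqrt2\,(1+8\omega\Lambda)}{\sqrt{\eta(t+1)}}\le\frac2{\sqrt{\eta(t+1)}} .
\]
The adjoint $\Pi_t^*$ is a product of the same kind, so $\|B^{1/2}\Pi_t\|$ obeys the same bound. Finally, by the arithmetic--geometric mean inequality,
\[
\|\Pi_t\|\le1+\sum_{s<t}\frac{2\sqrt2\,\omega}{\sqrt{(t-s)(s+1)}}\le1+2\sqrt2\,\omega\Lambda\le\frac54 .
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first fix an event of probability at least $1-\delta$. On it we describe the early iterations, bound the perturbation, and finish by induction.

The letters $c,C$ denote positive constants that depend only on $d,A,b,\mu$ and may change from line to line. They do not depend on $C_0$, which is chosen last. Let $\lambda_0=C_0\Lambda^8/\min\{m,n\}$. We may assume $\lambda_0\le1$, since otherwise no $t$ is admissible. Throughout, $\lambda\in[\lambda_0,1]$ and $B=H+\lambda I$. We often use that $w$ and $w'$ can have different activations at $x$ only if $|\ip wx|\le\|w-w'\|$.

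\subsection{Concentration}

The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL05} have the following consequence. Let $\nu_N$ be the empirical measure of $N$ independent draws from $\nu$, and consider a class of sets with growth function $\mathsf S$. With probability at least $1-\delta'$, every set $D$ in the class satisfies
\begin{equation}\label{eq:vc}
\max\{\nu_N(D)-2\nu(D),\ \nu(D)-2\nu_N(D)\}\le\frac4N\log\frac{8\,\mathsf S(2N)}{\delta'} .
\end{equation}
Each of the following four events has probability at least $1-\delta/6$.
\begin{enumerate}
\item[(E1)] For every slab, circular cone or finite circular cylinder $D\subset\R^d$,
$\frac1m\#\{j:w_j^0\in D\}\le2\Prob\{g_1\in D\}+C\Lambda/m$.
\item[(E2)] For all $\theta\in\Sph$ and $s>0$, $\rho_n\{x:|\ip\theta x|\le s\}\le C(s^b+\Lambda/n)$.
\item[(E3)] For all $h\in\calU$ with $\|h\|_\rho=1$ and all $w$, we have $\|\Phi_w^*h-V_h(w)\|\le C\sqrt{\Lambda/n}$ and $\|h\|_n\le1+C\sqrt{\Lambda/n}$.
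\item[(E4)] $\|H-K\|\le C\sqrt{\Lambda/m}$, and $K+\lambda I\preceq2B$ for all $\lambda\ge\lambda_0$.
\end{enumerate}
Events (E1) and (E2) follow from \eqref{eq:vc}, because these classes have VC dimension bounded in terms of $d$. For (E3), fix an orthonormal basis of $\calU$. It consists of at most $C$ functions, each bounded by $C$. The first claim follows from symmetrization, Sauer's lemma for half-spaces and Hoeffding's inequality. The second follows from Hoeffding's inequality for the entries of the Gram matrix of the basis.

The first claim of (E4) is Hoeffding's inequality for the $n^2$ kernel entries. For the second, condition on the data and set
\[
X_j=(K+\lambda_0I)^{-1/2}(\Phi_{g_j}\Phi_{g_j}^*+\lambda_0I)(K+\lambda_0I)^{-1/2}.
\]
These matrices are independent and positive semidefinite, with mean $I$ and norm at most $2/\lambda_0$. By the matrix Chernoff bound \cite{Tro12}, their average dominates $I/2$ except with probability at most $ne^{-M\lambda_0/16}$. This gives the claim for $\lambda_0$, and hence for all larger $\lambda$.

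From (E1) we obtain, for all $x\in\Sph$ and $s>0$,
\begin{equation}\label{eq:flip}
\tfrac1m\#\{j:|\ip{w_j^0}x|\le s\}\le C(s+\Lambda/m).
\end{equation}

For an $\R^d$-valued measure $\beta$ on $\Sph$ with total variation $\|\beta\|_{\rm TV}$, define
\[
(\Phi\beta)(x)=\int\ind{\ip\theta x>0}\,\ip x{d\beta(\theta)} .
\]
For a vector field $p$ on $\Sph$ we write $\Phi p$ for $\Phi(p\,\tau)$.

\begin{lemma}\label{lem:transfer}
With probability at least $1-\delta/6$, every $\beta$ satisfies
\[
\|\Phi\beta\|_n\le C\big(\|\Phi\beta\|_\rho+\Lambda^{3/2}n^{-1/2}\|\beta\|_{\rm TV}\big),
\]
and also the same inequality with $\|\cdot\|_n$ and $\|\cdot\|_\rho$ exchanged.
\end{lemma}

\begin{proof}
Let $u$ range over the powers of two in $[n^{-1/2},1]$, and let $q=\lceil32u^{-2}\log(2n)\rceil$. Consider all sets $\{|\tilde f|>u/2\}$ with $\tilde f=\frac1q\sum_{i=1}^q\Phi_{\theta_i}v_i$. On $2n$ points, the $q$ half-spaces have at most $(2n+1)^{dq}$ joint activation patterns. Given the pattern, the values of $\tilde f$ are linear in $(v_1,\dots,v_q)\in\R^{dq}$. Hence $\log\mathsf S(2n)\le Cq\log(2n)$. With probability at least $1-\delta/6$, \eqref{eq:vc} holds for all these classes, with right side at most $C\Lambda^2/(u^2n)$.

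Now let $f=\Phi\beta$ with $\|\beta\|_{\rm TV}=1$. Write $d\beta=v\,d|\beta|$ with $\|v\|=1$. Draw $\theta_1,\dots,\theta_q$ independently from $|\beta|$ and put $v_i=v(\theta_i)$. By Hoeffding's inequality, $\Prob\{|\tilde f(x)-f(x)|>u/4\}\le1/n$ for each $x$. Averaging over $\tilde f$ gives
\[
\rho_n\{|f|>u\}\le\E\,\rho_n\{|\tilde f|>u/2\}+\frac1n\le2\rho\{|f|>u/4\}+\frac{C\Lambda^2}{u^2n}.
\]
Multiply by $u^2$ and sum over the at most $C\Lambda$ values of $u$. The first inequality follows, since pointwise
\[
f^2\le\frac4n+4\sum_uu^2\ind{|f|>u},\qquad \sum_uu^2\ind{|f|>u/4}\le Cf^2 .
\]
The argument is symmetric in $\rho$ and $\rho_n$.
\end{proof}

\begin{lemma}\label{lem:lev}
On (E2), $\|(K+\lambda I)^{-1/2}\Phi_w\|\le C\lambda^{\gamma-1/2}$ for all $w\in\R^d$. If (E4) also holds, then $\|B^{-1/2}\Phi_w\|\le C\lambda^{\gamma-1/2}$.
\end{lemma}

\begin{proof}
We may take $\|w\|=1$. Put $s=\lambda^{1/(d-1+b)}$, so that $s^b\ge\lambda\ge\Lambda/n$. If $\|\theta-w\|\le s$, then Cauchy--Schwarz and (E2) give $\|\Phi_w^*r-\Phi_\theta^*r\|^2\le Cs^b\|r\|_n^2$. Average over this cap, whose $\tau$-measure is at least $cs^{d-1}$. We get
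\[
\|\Phi_w^*r\|^2\le Cs^{1-d}\ip r{Kr}_n+Cs^b\|r\|_n^2=C\lambda^{2\gamma-1}\ip r{(K+\lambda I)r}_n .\qedhere
\]
\end{proof}

Let $V=V_{L^{-1}f_\ell}$. Then $\|V(w)\|\le1/\mu$ and $\Phi V=f_\ell$. Define reference weights $W^*$ by
\[
w_j^*=w_j^0+a_jV(w_j^0)/\sqrt m .
\]
Applying \eqref{eq:ftc} to each pair of neurons gives
\begin{equation}\label{eq:Xi}
f_{W^*}=\frac1M\sum_{j=1}^M\Xi_{g_j},\qquad
\Xi_g=\frac12\int_{-1}^1\Phi_{g+sV(g)/\sqrt m}\,V(g)\,ds .
\end{equation}
Let $Q_g=\Xi_g-\Phi_gV(g)$ be the nonlinear part of a pair.

\begin{lemma}\label{lem:ref}
For a standard Gaussian vector $g$ and every $x\in\Sph$,
\begin{equation}\label{eq:Q}
\E\,Q_g(x)^2\le Cm^{-1/2},\qquad|\E\,Q_g(x)|\le Cm^{-(1+b)/2}.
\end{equation}
Given data satisfying (E2), with probability at least $1-\delta/6$ we have
\[
\|(K+\lambda I)^{-1/2}(f_\ell-f_{W^*})\|_n\le C\lambda^{\gamma-1/2}\sqrt{\Lambda/m}
\qquad\text{for all }\lambda\in[\lambda_0,1].
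\]
\end{lemma}

\begin{proof}
Put $u=\sqrt m\ip gx$ and $v=\ip{V(g)}x$. Then $\Xi_g(x)=\frac12([u+v]_+-[u-v]_+)$. For $u\ne0$ this gives
\[
Q_g(x)=-\tfrac12\sgn(u)\sgn(v)\,[\,|v|-|u|\,]_+ .
\]
This expression is odd in $u$ and $\frac12$-Lipschitz in $v$. It is bounded by $C$, and it vanishes unless $|\ip gx|\le R_0:=1/(\mu\sqrt m)$. The first bound in \eqref{eq:Q} follows.

For the second, let $g'=g-2\ip gx x$. This reflection preserves the law of $g$ and changes the sign of $u$. Hence
\[
|\E\,Q_g(x)|\le\tfrac14\,\E\big[\|V(g)-V(g')\|\,\ind{|\ip gx|\le R_0}\big].
\]
Let $g_\perp$ be the component of $g$ orthogonal to $x$. When $|\ip gx|\le R_0$, we have $\|g-g'\|\le2R_0$. Since $L^{-1}f_\ell$ is bounded, \eqref{eq:slab} then gives $\|V(g)-V(g')\|\le C(R_0/\|g_\perp\|)^b$. The vector $g_\perp$ is independent of $\ip gx$, and $\E\|g_\perp\|^{-b}\le C$ because $d\ge3$. This proves \eqref{eq:Q}.

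We have $\E\,\Xi_g=f_\ell+\E\,Q_g$. Since $\lambda\ge1/m$ and $\gamma\le b/2$,
\[
\|(K+\lambda I)^{-1/2}\E\,Q_g\|_n\le C\lambda^{-1/2}m^{-(1+b)/2}\le C\lambda^{\gamma-1/2}m^{-1/2}.
\]
By \eqref{eq:Xi} and Lemma \ref{lem:lev}, the independent vectors $(K+\lambda I)^{-1/2}(\Xi_{g_j}-\E\,\Xi_g)$ have norm at most $D=C\lambda^{\gamma-1/2}$. By Hoeffding's inequality in Hilbert space \cite{Pin94}, the norm of their average exceeds $sD$ with probability at most $2e^{-Ms^2/2}$. Take $s=C\sqrt{\Lambda/m}$ and a union bound over the powers of two in $[\lambda_0,1]$. Rounding $\lambda$ up to a power of two changes only the constant.
\end{proof}

From now on we assume (E1)--(E4) and the conclusions of Lemmas \ref{lem:transfer} and \ref{lem:ref}. Together they have probability at least $1-\delta$. The rest of the proof is deterministic.

\subsection{The early iterations}

Let $t_0=\lceil\Lambda/(\eta\mu)\rceil$ and $R=4\eta t_0/\sqrt m$. Then $\Lambda/\sqrt m\le R\le C\Lambda/\sqrt m$. Put $p_j=\rho_n\{x:|\ip{w_j^0}x|\le R\}$.

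\begin{lemma}\label{lem:early}
For $s\le t\le2t_0$ we have $\|W^t-W^0\|_{\max}\le R$, $\|r_t\|_n\le2\|r_s\|_n$, and
\begin{equation}\label{eq:early}
\|r_t\|_n\le(1-\eta\mu)^t+\eps+C\Lambda^2\zeta .
\end{equation}
Moreover, for every $j$,
\begin{equation}\label{eq:close}
\sqrt m\,\|w_j^{t_0}-w_j^*\|\le C\Lambda(\eps+\Lambda^2\zeta)+Cp_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $t<2t_0$ and suppose $\|r_s\|_n\le2$ for all $s\le t$. By \eqref{eq:gd}, both $W^t$ and $W^{t+1}$ are within $R$ of $W^0$ in $\|\cdot\|_{\max}$. By \eqref{eq:flip}, the kernel of $\Delta_t$ with respect to $\rho_n$ is bounded by $CR$. So $\|\Delta_t\|\le CR$ and $\|r_{t+1}\|_n\le(1+C\eta R)\|r_t\|_n$. We have $\|r_0\|_n\le1$ and $(1+C\eta R)^{2t_0}\le e^{C\Lambda^2/\sqrt m}\le2$. The first two claims follow by induction.

Let $h_t=(I-\eta L)^tf_\ell\in\calU$, so that $\|h_t\|_\rho\le(1-\eta\mu)^t$. For $h\in\calU$ we have $Kh-Lh=\int\Phi_\theta(\Phi_\theta^*h-V_h(\theta))\,d\tau$ on the sample. Thus (E3) and (E4) give $\|Hh-Lh\|_n\le C\sqrt\Lambda\,\zeta\|h\|_\rho$. By \eqref{eq:rec},
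\[
r_{t+1}-h_{t+1}=(I-\eta H)(r_t-h_t)-\eta\Delta_tr_t-\eta(Hh_t-Lh_t).
\]
Summing, we get $\|r_t-h_t\|_n\le\eps+C\eta t_0R+C\sqrt\Lambda\,\zeta\le\eps+C\Lambda^2\zeta$ for $t\le2t_0$. With (E3), this proves \eqref{eq:early}.

Finally, $L^{-1}f_\ell=\eta\sum_{t\ge0}h_t$. So $\sqrt m\,a_j(w_j^{t_0}-w_j^*)$ equals
\[
\eta\sum_{t<t_0}\Big[\Phi_{w_j^t}^*(r_t-h_t)+(\Phi_{w_j^t}-\Phi_{w_j^0})^*h_t+\big(\Phi_{w_j^0}^*h_t-V_{h_t}(w_j^0)\big)\Big]-\eta\sum_{t\ge t_0}V_{h_t}(w_j^0).
\]
Since $\eta\sum_t\|h_t\|_\infty\le C$, the four contributions are at most $C\Lambda(\eps+\Lambda^2\zeta)$, $Cp_j$, $C\sqrt{\Lambda/n}$ and $Ce^{-\Lambda}$, respectively. This proves \eqref{eq:close}.
\end{proof}

\begin{lemma}\label{lem:weak}
$\|B^{-1/2}(f_\ell-f_{W^{t_0}})\|_n\le C\lambda^{\gamma-1/2}(\Lambda\eps+\Lambda^3\zeta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ftc} and Lemma \ref{lem:lev},
\[
\|B^{-1/2}(f_{W^{t_0}}-f_{W^*})\|_n\le C\lambda^{\gamma-1/2}\,\frac1m\sum_j\sqrt m\,\|w_j^{t_0}-w_j^*\| .
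\]
Insert \eqref{eq:close}, and note that $\frac1m\sum_jp_j\le CR$ by \eqref{eq:flip}. The remaining difference $f_\ell-f_{W^*}$ is bounded by Lemma \ref{lem:ref} and (E4).
\end{proof}

\subsection{Bounding the relative perturbation}

We use facts (H1)--(H3) and the notation of Appendix \ref{app:harm}. Given $W$ and $Z$, let $\theta_j=w_j/\|w_j\|$, $\theta_j^0=w_j^0/\|w_j^0\|$ and
\[
\beta_W=\frac1{\sqrt m}\sum_ja_jz_j\,\delta_{\theta_j},
\]
where $\delta_\theta$ is a point mass. Terms involving $\theta_j$ are omitted when $w_j=0$. Then $J_WZ=\Phi\beta_W$ and $\|\beta_W\|_{\rm TV}\le\|Z\|_F$.

\begin{lemma}\label{lem:split}
Let $\kappa\in(0,1]$, and let $k\ge1$ be an integer with $\Lambda k^{d-1}\le\kappa^2m$. If $\|W-W^0\|_{\max}\le\kappa^2/(2k)$, then for all $Z$,
\begin{align}
\|J_WZ-\Phi(P_{\le k}\beta_W)\|_\tau&\le Ck^{-d/2}\|Z\|_F,\label{eq:high}\\
\|P_{\le k}(\beta_W-\beta_{W^0})\|_\tau&\le C\kappa\|Z\|_F .\label{eq:low}
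\end{align}
\end{lemma}

\begin{proof}
\emph{Counting directions.} Let $I_+=\{j:\|w_j^0\|\ge\kappa\}$ and let $I_-$ be its complement. For $j\in I_+$, the angle between $\theta_j^0$ and $\theta_j$ is at most $\kappa/k$. Let $\theta_j(s)$, $s\in[0,1]$, be the shortest geodesic between them, at constant speed. If $\theta_j(s)$ lies in a given cap of radius $1/k$, then $w_j^0$ lies in a fixed cone of half-angle $2/k$. By (E1), the measures $\nu_s=\frac1m\sum_{j\in I_+}\delta_{\theta_j(s)}$ therefore satisfy $[\nu_s]_k\le C$.

Now let $j\in I_-$, and suppose $\theta_j$ lies in the cap of radius $1/k$ around $\theta$. Since $\|w_j\|\le2\kappa$, the point $w_j^0$ lies in the cylinder centered at the origin with axis $\theta$, radius $3\kappa/k$ and length $2\kappa$. This cylinder has Gaussian measure at most $C\kappa^dk^{1-d}$. By (E1), the measure $\nu_-=\frac1m\sum_{j\in I_-}\delta_{\theta_j}$ satisfies $[\nu_-]_k\le C\kappa^2$. The same holds with $\theta_j^0$ in place of $\theta_j$. Together, the two counts show that $\nu=\frac1m\sum_j\delta_{\theta_j}$ has $[\nu]_k\le C$.

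\emph{High frequencies.} Let $q$ be a vector polynomial of degree at most $2^ik$. Cauchy--Schwarz and (H2) give
\[
\Big|\int\ip q{d\beta_W}\Big|\le\|Z\|_F\|q\|_\nu\le C2^{i(d-1)/2}\|Z\|_F\|q\|_\tau .
\]
So $\|P_{\le2^ik}\beta_W\|_\tau^2\le C2^{i(d-1)}\|Z\|_F^2$. Apply (H1) to the degrees in each block $(2^{i-1}k,2^ik]$ to get
\[
\|P_{>k}\calT\beta_W\|_\tau^2\le C\sum_{i\ge1}(2^ik)^{-d}\,2^{i(d-1)}\|Z\|_F^2\le Ck^{-d}\|Z\|_F^2 .
\]
The function on the left of \eqref{eq:high} is $x\mapsto\ip x{(P_{>k}\calT\beta_W)(x)}$, so \eqref{eq:high} follows.

\emph{Low frequencies.} Let $q$ be a vector polynomial of degree at most $k$ with $\|q\|_\tau=1$. By (H2) and (H3),
\[
\frac1m\sum_{j\in I_+}\|q(\theta_j)-q(\theta_j^0)\|^2\le\frac{\kappa^2}{k^2}\int_0^1\|\nabla q\|_{\nu_s}^2\,ds\le C\kappa^2 .
\]
By (H2) we also have $\frac1m\sum_{j\in I_-}(\|q(\theta_j)\|^2+\|q(\theta_j^0)\|^2)\le C\kappa^2$. Cauchy--Schwarz now gives $|\int\ip q{d(\beta_W-\beta_{W^0})}|\le C\kappa\|Z\|_F$. Taking the supremum over $q$ proves \eqref{eq:low}.
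\end{proof}

\begin{lemma}\label{lem:stable}
There is $c>0$ such that $\|B^{-1/2}(J_W-J_{W^0})\|\le\frac1{60\Lambda}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\|W-W^0\|_{\max}\le c\Lambda^{-2}\lambda$;
\item[(ii)] $\rho$ has a bounded density and $\|W-W^0\|_{\max}\le c\Lambda^{-3}\lambda^{1/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Cauchy--Schwarz at each $x_i$ and \eqref{eq:flip} give $\|J_W-J_{W^0}\|^2\le C(\|W-W^0\|_{\max}+\Lambda/m)$. This is at most $\lambda/(60\Lambda)^2$ when $c$ is small and $C_0$ is large. Now use $\|B^{-1/2}\|\le\lambda^{-1/2}$.

(ii) Let $\kappa=c'/\Lambda$ for a small constant $c'$, and let $k=\lceil(\kappa^2\lambda)^{-1/d}\rceil$. Since $\lambda\ge\lambda_0$, for $C_0$ large in terms of $c'$ we have
\[
\Lambda k^{d-1}\le\kappa^2m,\qquad k^{-d/2}+\Lambda^{3/2}n^{-1/2}\le2\kappa\sqrt\lambda .
\]
Also $\kappa^2/(2k)\ge\kappa^3\lambda^{1/d}/4$. So for $c\le c'^3/4$, Lemma \ref{lem:split} applies to both $W$ and $W^0$.

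Let $\|Z\|_F=1$ and $p=P_{\le k}(\beta_W-\beta_{W^0})$. Decompose
\[
(J_W-J_{W^0})Z=\Phi p+e,\qquad e=\Phi(\beta_W-\beta_{W^0}-p\,\tau).
\]
For any $r$, \eqref{eq:low} and (E4) give
\[
|\ip r{\Phi p}_n|=\Big|\int\ip{\Phi_\theta^*r}{p(\theta)}\,d\tau\Big|\le\|p\|_\tau\,\ip r{Kr}_n^{1/2}\le C\kappa\|B^{1/2}r\|_n .
\]
Hence $\|B^{-1/2}\Phi p\|_n\le C\kappa$. By \eqref{eq:high} and the bound on the density, $\|e\|_\rho\le Ck^{-d/2}$. The measure defining $e$ has total variation at most $C$, so Lemma \ref{lem:transfer} gives $\|e\|_n\le C\kappa\sqrt\lambda$. Hence $\|B^{-1/2}e\|_n\le C\kappa$. The constants $C$ do not depend on $c'$, so a small $c'$ gives the claim.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:main}}

Fix an admissible $t\ge t_0$ and set $\lambda=1/\tb\in[\lambda_0,1]$. Then $\eta\lambda(t+1)\le1$. Since $t\le m/\eta$, we also have $\sum_{i\le t}1/i\le\Lambda$. By Lemma \ref{lem:weak},
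\[
G:=\|B^{-1/2}r_{t_0}\|_n\le C\,\tb^{\,1/2}\big(\Lambda\eps+\Lambda^3\,\tb^{\,-\gamma}\zeta\big).
\]

\paragraph{The neurons stay in the stable region.}
Let $C_1$ be the constant in Lemma \ref{lem:lev}, and define
\begin{equation}\label{eq:xi}
\xi:=R+\frac{4C_1\Lambda\,\tb^{\,1/2-\gamma}G}{\sqrt m}
\le\frac C{\sqrt m}\big(\Lambda+\Lambda^2\,\tb^{\,1-\gamma}\eps+\Lambda^4\,\tb^{\,1-2\gamma}\zeta\big).
\end{equation}
Condition (i) of the theorem implies $C_0\Lambda^6\tb^{\,2}\le m$. Under that condition,
\[
\Lambda^2\,\tb\,\xi\le Cm^{-1/2}\big(\Lambda^3\tb+\Lambda^6\tb^{\,2}(\eps+\zeta)\big)\le CC_0^{-1/2}.
\]
Under condition (ii), using $\zeta/\sqrt m\le2/\min\{m,n\}$,
\[
\Lambda^3\,\tb^{\,1/d}\xi\le Cm^{-1/2}\big(\Lambda^4\tb^{\,1/d}+\Lambda^5\tb^{\,1+\frac1{2d}}\eps+\Lambda^7\tb\,\zeta\big)\le CC_0^{-1/2}.
\]
So for large $C_0$, Lemma \ref{lem:stable} applies throughout the convex set $\mathcal W=\{W:\|W-W^0\|_{\max}\le\xi\}$. Since $\|B^{-1/2}J_{W^0}\|\le1$, it follows that $\Delta_s$ satisfies \eqref{eq:suff} whenever $W^s,W^{s+1}\in\mathcal W$.

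We show by induction that $W^s\in\mathcal W$ for $t_0\le s\le t$. Lemma \ref{lem:early} gives the case $s=t_0$. Suppose $W^{t_0},\dots,W^s\in\mathcal W$ with $s<t$. Theorem \ref{thm:suff}, applied to $\Delta_{t_0},\dots,\Delta_{s-1}$, gives
\begin{equation}\label{eq:plus}
\|B^{1/2}r_i\|_n\le\frac{4G}{\eta(i-t_0+1)}\qquad(t_0\le i\le s).
\end{equation}
By \eqref{eq:gd} and Lemma \ref{lem:lev},
\[
\|w_j^{i+1}-w_j^i\|=\frac\eta{\sqrt m}\|\Phi_{w_j^i}^*r_i\|\le\frac{4C_1\tb^{\,1/2-\gamma}G}{\sqrt m\,(i-t_0+1)} .
\]
Summing over $t_0\le i\le s$ shows that $W^{s+1}\in\mathcal W$.

\paragraph{The training error.}
If $t\le2t_0$, including the case $t<t_0$, then $\tb^{\,\gamma}\le C\Lambda$ and \eqref{eq:main} follows from \eqref{eq:early}. Let $t>2t_0$, so that $\eta(t-t_0+1)\ge\tb/4$. We have $r_t=\Pi r_{t_0}$, where the product $\Pi$ satisfies the conclusions of Theorem \ref{thm:suff}. Split $r_{t_0}=(f^*-f_\ell)+(f_\ell-f_{W^{t_0}})$ and use Lemma \ref{lem:weak} to get
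\[
\|r_t\|_n\le\tfrac54\eps+C\,\tb^{\,-\gamma}(\Lambda\eps+\Lambda^3\zeta).
\]
By \eqref{eq:early} we also have $\|r_t\|_n\le\frac54\|r_{t_0}\|_n\le\frac54(\eps+C_2\Lambda^2\zeta)$ for a constant $C_2$. If $\eps\ge2C_2\Lambda^2\zeta$, the second bound is at most $2\eps$. Otherwise the first bound gives \eqref{eq:main}.

\paragraph{The test error.}
Let $f^*=f_\ell$ almost everywhere, so that $\eps=0$ almost surely. On $\mathcal W$ we have $\|J_W^*r\|_F\le2\|B^{1/2}r\|_n$. So for $t\ge t_0$, \eqref{eq:plus} gives
\begin{equation}\label{eq:frob}
\|W^t-W^{t_0}\|_F\le8\Lambda G\le C\Lambda^4\,\tb^{\,1/2-\gamma}\zeta\le C .
\end{equation}
With Lemma \ref{lem:early}, this shows $\|W^t-W^0\|_F\le C\Lambda$ for every admissible $t$. By \eqref{eq:ftc} and $f_\ell=\Phi V$, we can write $f_\ell-f_{W^t}=\Phi\beta$ with $\|\beta\|_{\rm TV}\le1/\mu+\|W^t-W^0\|_F\le C\Lambda$. Lemma \ref{lem:transfer} now gives \eqref{eq:test}. \qed

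\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We show that $f_{W^*}$ has a component of size $(km)^{-1/2}$ above degree $k$, and that GD has not moved far enough from $W^*$ to cancel it. Constants may now depend on $f^*$. We work on the event of Appendix \ref{app:main}. Write $P^{(k)}=P_{>k+1}$, and let $k_0\ge1$ be at least the degree of $f^*$.

\paragraph{High frequencies of the reference network.}
Let $k\ge k_0$ and $Y_j=P^{(k)}\Phi_{g_j}V(g_j)$. These are independent, identically distributed elements of $L^2(\tau)$ with mean $P^{(k)}f^*=0$.

By \eqref{eq:VY}, the tangential part $V_\perp$ of $V$ is the gradient of $\sum_i\sigma_iP_iL^{-1}f^*$. This polynomial is nonconstant, because $f^*$ is nonconstant and only has components with $\sigma_i\ne0$. Thus $\|V_\perp\|_\tau>0$. Summing \eqref{eq:energy} over $i>k+1$ gives
\[
\|Y_j\|_\tau^2\le C/k,\qquad\E\|Y_j\|_\tau^2\ge c/k .
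\]
For $h$ in the range of $P^{(k)}$,
\[
\E\ip{Y_j}h_\tau^2=\E\ip{V(g_j)}{V_h(g_j)}^2\le C\ip h{Lh}_\tau\le Ck^{-d}\|h\|_\tau^2 .
\]
So $X=\|\sum_jY_j\|_\tau^2$ has mean at least $cM/k$, and its variance is
\[
M\operatorname{Var}\|Y_1\|_\tau^2+2M(M-1)\,\E\ip{Y_1}{Y_2}_\tau^2\le C\big(Mk^{-2}+M^2k^{-d-1}\big).
\]
By Chebyshev's inequality, $X\ge\E X/2$ except with probability $C(1/m+k^{1-d})$. Take a union bound over the powers of two $k\ge k_0$ with $\Lambda^8\le k^{d-1}\le m$. Since $m\ge\Lambda^{11}$, the total failure probability is at most $C/\Lambda$.

By \eqref{eq:Q}, $\E\|\frac1M\sum_jQ_{g_j}\|_\tau^2\le Cm^{-3/2}$. Also $\E\|g_1\|^{-2}\le1$, as $d\ge3$. By Markov's inequality, except with probability $C/\Lambda$,
\begin{equation}\label{eq:markov}
\Big\|\frac1M\sum_jQ_{g_j}\Big\|_\tau^2\le\Lambda m^{-3/2},\qquad\frac1m\sum_j\|w_j^0\|^{-2}\le\Lambda .
\end{equation}
Together with \eqref{eq:Xi}, this yields a constant $c_3>0$ such that every $k$ in the union bound with $\Lambda k\le c_3\sqrt m$ satisfies
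\begin{equation}\label{eq:reflow}
\|P^{(k)}f_{W^*}\|_\tau\ge c_3(km)^{-1/2}.
\end{equation}

\paragraph{GD does not cancel them.}
Let $t\ge t_0$ satisfy $C_4\Lambda^{10}\tb\le m$, where $C_4\ge C_0$ is chosen below. By (E2), $p_j\le C(R/\|w_j^0\|+\Lambda/n)$. So \eqref{eq:close} and \eqref{eq:markov} give $\|W^{t_0}-W^*\|_F\le C\Lambda^3/\sqrt m$. Adding \eqref{eq:frob},
\[
\|W^t-W^*\|_F\le C\Lambda^4\,\tb^{\,\frac{d-1}{2d}}m^{-1/2}.
\]
Let $k$ be the least power of two with $k^{d-1}\ge C_3\Lambda^8\,\tb^{\,(d-1)/d}$, where $C_3\ge k_0^{d-1}$. Then $k\le2C_3^{1/2}\Lambda^4\tb^{\,1/d}$. By \eqref{eq:xi} and the definition of $W^*$, both $W^t$ and $W^*$ are within $C(\Lambda m^{-1/2}+\Lambda^4\tb^{\,1-1/d}/m)$ of $W^0$ in $\|\cdot\|_{\max}$. For $C_4$ large in terms of $C_3$, this distance is at most $1/(2k)$, and moreover $\Lambda k^{d-1}\le m$ and $\Lambda k\le c_3\sqrt m$.

Thus \eqref{eq:reflow} holds, and Lemma \ref{lem:split} applies with $\kappa=1$ on the whole segment from $W^*$ to $W^t$. The function $\Phi(P_{\le k}\beta_W)$ is a polynomial of degree at most $k+1$, so $P^{(k)}$ annihilates it. By \eqref{eq:ftc} and \eqref{eq:high},
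\[
\|P^{(k)}(f_{W^t}-f_{W^*})\|_\tau\le Ck^{-d/2}\|W^t-W^*\|_F\le CC_3^{-1/2}(km)^{-1/2}.
\]
Choose $C_3$ so that $CC_3^{-1/2}\le c_3/2$. Since $P^{(k)}f^*=0$,
\[
\|r_t\|_\tau\ge\|P^{(k)}f_{W^t}\|_\tau\ge\tfrac12c_3(km)^{-1/2}\ge c\Lambda^{-2}\,\tb^{\,-1/(2d)}m^{-1/2}.
\]
The first inequality of \eqref{eq:test} turns this into the claimed bound on $\|r_t\|_n$.

It remains to treat $t<t_0$. Since $1+\eta t_0\le C\Lambda$, the hypothesis of the theorem lets us apply the argument above at time $t_0$. Lemma \ref{lem:early} then gives
\[
\|r_t\|_n\ge\tfrac12\|r_{t_0}\|_n\ge c\Lambda^{-3}m^{-1/2}-C\Lambda^{5/2}n^{-1/2}.
\]
This completes the proof. \qed

\section{Harmonic analysis on spheres}\label{app:harm}

We collect the classical facts used above. Constants here depend only on $d$. Let $\calH^i$ be the space of spherical harmonics of degree $i$, whose dimension is $N_i\asymp(1+i)^{d-2}$. Let $P_i$ be the orthogonal projection onto $\calH^i$ in $L^2(\tau)$, and put $P_{\le k}=\sum_{i\le k}P_i$ and $P_{>k}=I-P_{\le k}$. Each $P_i$ has a polynomial kernel, so it also acts on finite measures. On vector-valued objects it acts coordinatewise. The symbol $\nabla$ denotes the tangential gradient.

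\begin{enumerate}
\item[(H1)] Let $(\calT\beta)(x)=\int\ind{\ip\theta x>0}\,d\beta(\theta)$, so that $(\Phi\beta)(x)=\ip x{(\calT\beta)(x)}$. By the Funk--Hecke formula, $P_i\calT\beta=\chi_iP_i\beta$, where $|\chi_i|\le C(1+i)^{-d/2}$ \cite[Appendix D]{Bac17a}.

\item[(H2)] For a finite positive measure $\nu$ on $\Sph$ and an integer $k\ge1$, let $[\nu]_k$ be $k^{d-1}$ times the supremum of the $\nu$-measures of caps of geodesic radius $1/k$. Every polynomial $q$ of degree at most $k'$, where $k'\ge k$, satisfies
\[
\|q\|_\nu^2\le C(k'/k)^{d-1}[\nu]_k\|q\|_\tau^2 .
\]
This is the upper Marcinkiewicz--Zygmund inequality \cite[Chapter 5]{DX13}. It follows from $[\nu]_{k'}\le(k'/k)^{d-1}[\nu]_k$ and the Schur test, applied to a kernel that reproduces such polynomials and is bounded by $C(k')^{d-1}(1+k'\|x-x'\|)^{-d}$ \cite[Section 2.6]{DX13}.

\item[(H3)] If $q$ has degree at most $k$, then the coordinates of $\nabla q$ have degree at most $k+1$, and $\|\nabla q\|_\tau^2\le k(k+d-2)\|q\|_\tau^2$. The inequality holds because the spherical Laplacian acts on $\calH^i$ as $-i(i+d-2)$.
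\end{enumerate}

For $Y\in\calH^i$, the Funk--Hecke formula also gives
\[
\int[\ip wx]_+Y(x)\,d\tau(x)=\sigma_i\|w\|\,Y(w/\|w\|).
\]
Here $\sigma_0,\sigma_1\ne0$, $\sigma_i=0$ for odd $i\ge3$, and $|\sigma_i|\asymp i^{-(d+2)/2}$ for even $i\ge2$ \cite[Appendix D]{Bac17a}. Differentiating in $w$ shows that, when $\rho=\tau$,
\begin{equation}\label{eq:VY}
V_Y(\theta)=\sigma_i\big(Y(\theta)\,\theta+\nabla Y(\theta)\big),\qquad\theta\in\Sph .
\end{equation}
The kernel of $L$ depends only on $\ip x{x'}$, and $\ip Y{LY}_\tau=\|V_Y\|_\tau^2$. So $L$ acts on $\calH^i$ as the scalar $\sigma_i^2(1+i(i+d-2))\le C(1+i)^{-d}$.

Finally, let $v\in\R^d$ have component $v_\perp$ orthogonal to $\theta$. The addition theorem and its derivatives show that, when $Y$ runs over an orthonormal basis of $\calH^i$,
\[
\sum_YY(\theta)^2=N_i,\qquad\sum_YY(\theta)\nabla Y(\theta)=0,\qquad
\sum_Y\ip v{\nabla Y(\theta)}^2=\frac{N_i\,i(i+d-2)}{d-1}\|v_\perp\|^2 .
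\]
Since $\ip{\Phi_\theta v}Y_\tau=\ip v{V_Y(\theta)}$, \eqref{eq:VY} gives
\begin{equation}\label{eq:energy}
\|P_i\Phi_\theta v\|_\tau^2=\sigma_i^2N_i\Big(\ip v\theta^2+\frac{i(i+d-2)}{d-1}\|v_\perp\|^2\Big).
\end{equation}
For $i\ge2$ this is at most $Ci^{-2}\|v\|^2$. For even $i\ge2$ it is at least $ci^{-2}\|v_\perp\|^2$.

\end{document}
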